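# Bistochastic Representation in the Polar Cone of Convex Functions and a Dimension-Free Stability Inequality

Claude

*Autonomous unpublished manuscript*

On a bounded convex domain, let $p$ belong to the polar cone of gradients of convex functions, with bounded divergence and no flux through the boundary. We prove that, up to a divergence-free field, $p=\lambda(\tau-\mathrm{id})$, where $\tau$ is the barycenter map of a bistochastic measure and $\lambda=C\|\operatorname{div}p\|_\infty$. Dually, the $L^1$ distance from a $W^{1,1}$ function to the convex functions is at most $C$ times the defect of cyclical monotonicity of its gradient. The constant $C$ depends neither on the domain nor on the dimension. Neither the divergence assumption nor the flux assumption can be dropped.

*Keywords:* Convexity constraint, bistochastic measures, cyclical monotonicity, balayage, localization

## 1. Introduction

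The Lagrange multipliers of variational problems with a convexity constraint, such as

$$\inf_{\substack{u\in H^1(\Omega)\\ u\text{ convex}}}\int_\Omega|\nabla u-q_0|^2\,\mathrm dx, \tag{1}$$

belong to the polar cone $K^-$ of the gradients of convex functions. Starting from a result of Brenier [2], Carlier and Lachand-Robert [5] identified $K^-$ as the closure of $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$, where $S$ is the set of measure-preserving maps. A multiplier $\lambda(\tau-\mathrm{id})$, with $\lambda>0$ and $\tau\in\overline{\mathrm{co}}\,S$, has a geometric meaning: the minimizer is affine between $x$ and $\tau(x)$. This information is lost when the closure is taken, and [5] gives no criterion for avoiding it. By [5, Remark 2.7], even the weaker property

$$p\in\ker\operatorname{div}+\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id}) \tag{2}$$

fails for some $p\in K^-$. That example is an unbounded field, which suggests the following question: *does (2) hold for the regular elements of $K^-$, and with what multiplier $\lambda$?*

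We prove that (2) holds whenever $p\in K^-$ has bounded divergence and no flux through $\partial\Omega$, and that $\lambda$ may be taken to be an absolute constant times $\|\operatorname{div}p\|_\infty$ (Section 2). The dual statement is a quantitative form, for gradient fields, of Brenier's characterization:

$$\inf_{v\text{ convex}}\int_\Omega|\varphi-v|\,\mathrm dx\le C\sup_{s\in S}\int_\Omega\nabla\varphi(x)\cdot(s(x)-x)\,\mathrm dx. \tag{3}$$

Both follow from an $L^r$ estimate valid for all log-concave measures, whose constant is independent of the dimension for $r<\infty$ (Section 3). The case $r=\infty$ turns every balayage into a finite measure with equal marginals (Section 4). This connects the two descriptions of the polar cone compared in [5, Remark 4.1]. Section 5 deals with Euler-Lagrange equations and Section 6 with counter-examples.

Earlier exact representations of this and related polar cones use matrix-valued measures [15], [7], [9] or balayages [6], [17]. They do not produce a bistochastic measure. The supremum in (3) is the Monge gap of $\nabla\varphi$ in the sense of [19], and by Kantorovich duality it is an integrated Fenchel-Young remainder for some convex potential $u$. The estimates of this remainder that we know of, from [3] to [4], [8] and [11], bound a distance to the subdifferential of that same $u$ by a fractional power of the remainder. A linear bound requires a change of convex function (Remark 3.4). The closest linear result is the theorem of Hyers and Ulam [13]. It assumes a uniform bound on the defect in Jensen's inequality, and its constant grows logarithmically with the dimension [10].

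## 2. Representation of fields with bounded divergence

Except in Section 3, $\Omega$ is a bounded open convex subset of $\mathbb R^N$, $N\ge1$, endowed with Lebesgue measure. We write $\langle p,q\rangle=\int_\Omega p\cdot q\,\mathrm dx$ and keep the notation of [5]:

$$\begin{aligned}
K&:=\{\nabla u:\ u\in H^1(\Omega)\text{ convex}\},\\
K^-&:=\{p\in L^2(\Omega)^N:\ \langle p,q\rangle\le0,\ \forall q\in K\},\\
\ker\operatorname{div}&:=\{p\in L^2(\Omega)^N:\ \langle p,\nabla\varphi\rangle=0,\ \forall\varphi\in H^1(\Omega)\}.
\end{aligned}$$

The set of measure-preserving maps $\Omega\to\Omega$ is $S$, and $\overline{\mathrm{co}}\,S$ is its closed convex hull in $L^2$. A nonnegative measure on $\Omega\times\Omega$ is *bistochastic* if both its marginals are Lebesgue measure.

We say that $p\in L^2(\Omega)^N$ has *bounded divergence and no flux* if there is $f\in L^\infty(\Omega)$ such that

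$$\langle p,\nabla\varphi\rangle=\int_\Omega f\varphi\,\mathrm dx,\quad\forall\varphi\in H^1(\Omega). \tag{4}$$

In that case $f=-\operatorname{div}p$. Every Lipschitz field tangent to $\partial\Omega$ has this property. Throughout, $C$ denotes one and the same absolute constant.

**Theorem 2.1.** *Let $f\in L^\infty(\Omega)$ satisfy $\int_\Omega fv\le0$ for all convex $v\in C^1(\overline\Omega)$, and let $\lambda\ge C\|f\|_\infty$. Then there is $\tau\in\overline{\mathrm{co}}\,S$, the barycenter map of a bistochastic measure, such that*

$$\int_\Omega f\varphi\,\mathrm dx=\lambda\langle\tau-\mathrm{id},\nabla\varphi\rangle,\quad\forall\varphi\in W^{1,1}(\Omega). \tag{5}$$

*Moreover, every convex $u\in L^1(\Omega)$ with $\int_\Omega fu=0$ is affine on $[x,\tau(x)]$ for a.e. $x$.*

*In particular, if $p\in K^-$ has bounded divergence and no flux, then*

$$p\in\ker\operatorname{div}+C\|\operatorname{div}p\|_\infty\,\overline{\mathrm{co}}(S-\mathrm{id}).$$

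The term $\ker\operatorname{div}$ is needed, since it is contained in $K^-$ and meets $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$ only at $0$ [5, Corollary 2.4].

For $q\in L^1(\Omega)^N$, set

$$D(q):=\sup_{s\in S}\langle q,s-\mathrm{id}\rangle\ge0.$$

Brenier's characterization [5, Proposition 2.1] says that a field $q\in L^2(\Omega)^N$ belongs to $K$ exactly when $D(q)=0$.

**Corollary 2.2.** *For every $\varphi\in W^{1,1}(\Omega)$,*

$$\inf_{v\text{ convex}}\|\varphi-v\|_{L^1(\Omega)}\le C\,D(\nabla\varphi).$$

**Proof.** By the Hahn-Banach theorem, the left-hand side equals $\int_\Omega f\varphi$ for some $f$ such that $\|f\|_\infty\le1$ and $\int_\Omega fv\le0$ for all integrable convex $v$. By (5), this integral is $C\langle\tau-\mathrm{id},\nabla\varphi\rangle\le C\,D(\nabla\varphi)$. □

The proof of Theorem 2.1 occupies the next two sections.

**Remark 2.3.** It is essential in Corollary 2.2 that the field be a gradient. Let $q=\mathrm{id}+\varepsilon w$ with $0\ne w\in\ker\operatorname{div}$. Since $\langle\mathrm{id},s-\mathrm{id}\rangle=-\frac12\|s-\mathrm{id}\|_2^2$ for $s\in S$, we have $D(q)\le\frac12\varepsilon^2\|w\|_2^2$. However, $\langle q-\nabla v,w\rangle=\varepsilon\|w\|_2^2$ for every $v\in H^1(\Omega)$.

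## 3. Distance to convex functions

In this section $\Omega\subset\mathbb R^N$ is any open convex set, and $m=\exp(-V)\,\mathrm dx$ with $V:\Omega\to\mathbb R$ convex. We set

$$\kappa_r:=Cr\quad(1\le r<\infty),\qquad\kappa_\infty:=\tfrac12\log(N+1)+\log2.$$

**Theorem 3.1.** *Let $1\le r\le\infty$. Let $\varphi\in W^{1,1}_{\mathrm{loc}}(\Omega)$, let $u:\Omega\to\mathbb R$ be convex and let $0\le e\in L^r(m)$. Assume that, for a.e. $x\in\Omega$ and all $y\in\Omega$,*

$$\nabla\varphi(x)\cdot(y-x)\le u(y)-u(x)+e(x). \tag{6}$$

*Then there is a convex $v:\Omega\to\mathbb R$ such that*

$$\|\varphi-v\|_{L^r(m)}\le\kappa_r\|e\|_{L^r(m)}. \tag{7}$$

Condition (6) says that the Fenchel-Young remainder $u(x)+u^*(\nabla\varphi(x))-x\cdot\nabla\varphi(x)$ is at most $e(x)$.

For $r<\infty$, we first bound the oscillation of $\varphi-u$ on any convex cell in terms of $e$ and of *half* the distance from $\varphi$ to the affine functions on that cell. We then take the cells of a best piecewise affine convex approximation of $\varphi$, which allows the second term to be absorbed.

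### 3.1. An estimate on segments

**Lemma 3.2.** *Let $1\le r<\infty$. Let $\mu=\rho\,\mathrm dx$ be a probability measure on $I=[a,b]$, with $\rho$ proportional to $\exp(\beta x)$, and write $\|\cdot\|$ for the norm of $L^r(\mu)$. Let $\varphi,u\in C^1(I)$, with $u$ convex, and $0\le e\in C^0(I)$ satisfy (6) for all $x,y\in I$. Then, for some $k\in\mathbb R$,*

$$\|\varphi-u-k\|\le C_1r\|e\|+\tfrac1{12}\|\varphi\|,$$

*where $C_1$ is an absolute constant.*

**Proof.** We may assume that $0$ is the median of $\mu$ and, adding a constant to $u$, that $\chi:=\varphi-u$ vanishes at $0$. Define

$$G(x):=\min(\mu[a,x],\mu[x,b]),\qquad\omega:=G/\rho,\qquad T_t:=\mathrm{id}+t\omega\quad(|t|\le\tfrac14).$$

Integrating the exponential gives $|\beta|\omega\le1$. As $\omega'=\pm1-\beta\omega$, we get $|\omega'|\le2$. Also $\omega(a)=\omega(b)=0$. Hence $T_t$ is an increasing bi-Lipschitz bijection of $I$, and

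$$T_t'\ge\tfrac12,\qquad\omega\le2\,\omega\circ T_t,\qquad\rho\le\exp(\tfrac14)\,\rho\circ T_t. \tag{8}$$

A change of variables then gives, for every $g$,

$$\|g\circ T_t\|\le3\|g\|. \tag{9}$$

If $g$ is monotone and $k\in\mathbb R$, then $|g(0)-k|\le|g-k|$ on $[a,0]$ or on $[0,b]$. Thus $|g(0)-k|\le2\|g-k\|$, and

$$\|g-g(0)\|\le3\|g-k\|. \tag{10}$$

*Step 1.* We claim that, for a suitable primitive $U$ of $|u'|$,

$$\|\omega u'\|\le28\|u\|,\qquad\|U\|\le349\|u\|. \tag{11}$$

By convexity, $\pm\frac14\omega u'\le u\circ T_{\pm1/4}-u$, and the first inequality follows from (9).

Let $z$ be a minimum point of $u$. By symmetry we may suppose $z\ge0$. Take $U=-u$ on $[a,z]$ and $U=u-2u(z)$ on $[z,b]$, so that

$$\|U\|\le\|u\|+2|u(z)|\,G(z)^{1/r}.$$

If $z=b$ we are done. Otherwise let $J=[z,T_{1/4}(z)]$. By (8), $\omega\ge|J|=\omega(z)/4$ on $J$, hence

$$|u(z)|\le\frac1{|J|}\int_J\big(|u|+\omega|u'|\big)\,\mathrm dx.$$

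Jensen's inequality, the identity $G(z)=4|J|\rho(z)$ and (8) give

$$G(z)|u(z)|^r\le6\int_J\big(|u|+\omega|u'|\big)^r\,\mathrm d\mu\le6\,(29\|u\|)^r.$$

This proves (11).

*Step 2.* Let $0<c\le\frac14$. Taking $y=T_{\pm c}(x)$ in (6) and using the convexity of $u$, we obtain on $(a,b)$

$$u'\circ T_{-c}-\frac e{c\omega}\le\varphi'\le u'\circ T_c+\frac e{c\omega}.$$

Since $u'\circ T_{-c}\le u'\le u'\circ T_c$, it follows that

$$|\chi|\le\frac{|H|}c+|W|,\qquad H(x):=\int_0^x\frac e\omega,\quad W(x):=\int_0^x(u'\circ T_c-u'\circ T_{-c}). \tag{12}$$

The function $H$ has at most logarithmic singularities at $a$ and $b$, so $\|H\|<\infty$. As in Hardy's inequality, Fubini's theorem gives

$$\|H\|^r=r\int_I|H|^{r-1}\frac e\omega\,G\,\mathrm dx=r\int_I|H|^{r-1}e\,\mathrm d\mu.$$

By Hölder's inequality, $\|H\|\le r\|e\|$.

*Step 3.* To estimate $W$, introduce

$$\delta:=u\circ T_c-u\circ T_{-c}=\int_{-c}^c\omega\,(u'\circ T_t)\,\mathrm dt,\qquad Z:=U\circ T_c+U\circ T_{-c}.$$

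By (8) and (9), $\|\delta\|\le12c\|\omega u'\|$ and $\|Z\|\le6\|U\|$. Moreover, almost everywhere,

$$|W'-\delta'|=c\,|\omega'|\,|u'\circ T_c+u'\circ T_{-c}|\le4cZ'.$$

Therefore $|W-\delta+\delta(0)|\le4c|Z-Z(0)|$. Both $W$ and $Z$ are nondecreasing, and $W(0)=0$. Applying (10) twice and then (11), we get

$$\|W\|\le3\|W+\delta(0)\|\le3\|\delta\|+36c\|Z\|\le C_0c\|u\|,$$

with an absolute constant $C_0\ge1$. Now (12) yields

$$\|\chi\|\le\frac rc\|e\|+C_0c\,(\|\varphi\|+\|\chi\|).$$

The choice $c=1/(13C_0)$ gives the result with $C_1=15C_0$. □

### 3.2. An estimate on convex cells

We use the localization method of Kannan, Lovász and Simonovits [14], in the following form due to Fradelizi and Guédon [12, Theorems 1 and 2].

*Let $P\subset\mathbb R^N$ be compact and convex, let $g_1$ be upper semicontinuous on $P$ and let $g_2$ be continuous. Consider the log-concave probability measures $\mu$ on $P$ with $\int g_1\,\mathrm d\mu\ge0$. If there are any, then the supremum of $\int g_2\,\mathrm d\mu$ among them is attained at a Dirac mass or at a measure with log-affine density on a segment.*

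For $u=0$, the next lemma is close in spirit to the cross-ratio isoperimetric inequality of Lovász [16].

**Lemma 3.3.** *Let $1\le r<\infty$ and let $P\subset\Omega$ be a convex body. Let $\varphi,u\in C^1(P)$, with $u$ convex, and $0\le e\in C^0(P)$ satisfy (6) for all $x,y\in P$. Let $k$ be a median of $\varphi-u$ for $m$ restricted to $P$. Then, for every affine function $\ell$,*

$$\int_P|\varphi-u-k|^r\,\mathrm dm\le\int_P\Big[(6C_1re)^r+\big(\tfrac12|\varphi-\ell|\big)^r\Big]\mathrm dm. \tag{13}$$

**Proof.** Let $\chi=\varphi-u$, and let $h$ be the integrand on the right of (13). We claim that

$$\int(\chi-k)_+^r\,\mathrm d\mu\le\frac12\int h\,\mathrm d\mu \tag{14}$$

for every log-concave probability measure $\mu$ on $P$ with $\mu\{\chi\le k\}\ge\frac12$. We apply localization with $g_1=\mathbf 1_{\{\chi\le k\}}-\frac12$ and $g_2=(\chi-k)_+^r-\frac12h$.

If $\mu$ is a Dirac mass, the left-hand side of (14) vanishes. If $\mu$ is log-affine on a segment, we apply Lemma 3.2 to $\varphi-\ell$ and $u-\ell$, which still satisfy (6). This provides $k'$ such that, in $L^r(\mu)$,

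$$\|\chi-k'\|\le C_1r\|e\|+\tfrac1{12}\|\varphi-\ell\|.$$

On $\{\chi\le k\}$ we have $(k'-k)_+\le|\chi-k'|$, so $(k'-k)_+\le2\|\chi-k'\|$. Hence

$$\|(\chi-k)_+\|\le3\|\chi-k'\|\le\tfrac12\big(6C_1r\|e\|+\tfrac12\|\varphi-\ell\|\big),$$

and (14) follows from the convexity of $t\mapsto t^r$.

The same argument applies to $(k-\chi)_+$ when $\mu\{\chi\ge k\}\ge\frac12$. Adding the two inequalities for the normalized restriction of $m$ to $P$ gives (13). □

### 3.3. Proof of Theorem 3.1

We take $C=12C_1$. In Steps 1 and 2 we work on a convex body $Q\subset\Omega$, assuming that $\varphi$, $u$, $e$ are smooth and that (6) holds for all $x,y\in Q$.

*Step 1: $r<\infty$.* Suppose first that $r>1$, and write $\|\cdot\|$ for the norm of $L^r(Q,m)$. Let $L>0$ be a Lipschitz constant of $u$ on $Q$, and let $\mathcal C$ be the set of convex $L$-Lipschitz functions on $Q$. Let $(\xi_i)$ be a sequence of distinct vectors, dense in the ball of radius $L$. For each $n$, minimize $\|\varphi-v\|$ among the functions

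$$v(x)=\max_{i\le n}(\xi_i\cdot x+c_i),\qquad c\in\mathbb R^n. \tag{15}$$

A minimizer $v_n$ exists. Indeed, a minimizing sequence is uniformly bounded, and replacing each $c_i$ by $\min_{x\in Q}(v(x)-\xi_i\cdot x)$ makes the coefficients bounded without changing $v$.

Let $P_i$ be the subset of $Q$ where $v_n$ coincides with its $i$-th affine piece. Discarding the null ones, these sets are convex bodies which partition $Q$ up to a null set. Put $f_n=|\varphi-v_n|^{r-1}\operatorname{sign}(\varphi-v_n)$. Differentiating $\|\varphi-v\|^r$ with respect to $c_i$, as in semi-discrete transport [1], gives

$$\int_{P_i}f_n\,\mathrm dm=0.$$

This is a discrete analogue of the mass balance on bunches in [17]. It allows us to subtract from $\varphi-u$ a median $k_i$ on each cell. Hölder's inequality and Lemma 3.3, used on each $P_i$ with $\ell=v_n|_{P_i}$, then give

$$\begin{aligned}
\int_Qf_n(\varphi-u)\,\mathrm dm&=\sum_i\int_{P_i}f_n(\varphi-u-k_i)\,\mathrm dm\\
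&\le\|\varphi-v_n\|^{r-1}\big(6C_1r\|e\|+\tfrac12\|\varphi-v_n\|\big).
\end{aligned} \tag{16}$$

The classes (15) increase with $n$, and their union is uniformly dense in $\mathcal C$. By Ascoli's theorem, a subsequence of $(v_n)$ therefore converges uniformly to a minimizer $v$ of the distance to $\varphi$ in $\mathcal C$. Let $f=|\varphi-v|^{r-1}\operatorname{sign}(\varphi-v)$. Since $\mathcal C$ is convex and contains $u$, minimality implies

$$\int_Qf\,(u-v)\,\mathrm dm\le0.$$

Adding this to the limit of (16), we obtain

$$\|\varphi-v\|^r\le\|\varphi-v\|^{r-1}\big(6C_1r\|e\|+\tfrac12\|\varphi-v\|\big).$$

Hence $\|\varphi-v\|\le Cr\|e\|$. The case $r=1$ follows by letting $r\downarrow1$ and using Ascoli's theorem in $\mathcal C$ once more.

*Step 2: $r=\infty$.* Let $\varepsilon=\max_Qe$, and let $x=\sum_i\alpha_iy_i$ be a convex combination of at most $N+1$ points of $Q$, with $\alpha_i>0$. We claim that

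$$\varphi(x)-\sum_i\alpha_i\varphi(y_i)\le\varepsilon\sum_i\alpha_i\log\frac4{\alpha_i}\le2\kappa_\infty\varepsilon. \tag{17}$$

After a translation, and after subtracting the same affine function from $\varphi$ and $u$, we may assume that $x=0$ and $u\ge u(0)=0$. Put $A=\sum_j\alpha_ju(y_j/2)$. The point

$$z_i:=-\frac{\alpha_i}2y_i=\alpha_i\,0+\sum_{j\ne i}\alpha_j\frac{y_j}2$$

lies in $Q$ and satisfies $u(z_i)\le A$. We use (6) at the point $ty_i$, with $y=z_i$ for small $t$ and $y=0$ otherwise:

$$-\nabla\varphi(ty_i)\cdot y_i\le\begin{cases}\dfrac{A+\varepsilon}{t+\alpha_i/2}&\text{if }0<t<\alpha_i/2,\\[2mm]\dfrac{\varepsilon-u(ty_i)}t&\text{if }\alpha_i/2<t<1.\end{cases}$$

Since $u\ge0$, and $u(ty_i)\ge u(y_i/2)$ for $t\ge\frac12$, integration gives

$$\varphi(0)-\varphi(y_i)\le\varepsilon\log\frac4{\alpha_i}+\big(A-u(y_i/2)\big)\log2.$$

Multiplying by $\alpha_i$ and summing cancels the last term. This proves the first inequality in (17), and the second follows from the concavity of the logarithm.

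By (17) and Carathéodory's theorem, the convex envelope of $\varphi$ on $Q$ lies between $\varphi-2\kappa_\infty\varepsilon$ and $\varphi$. We obtain $v$ by adding $\kappa_\infty\varepsilon$ to it.

*Step 3: general data.* Exhaust $\Omega$ by an increasing sequence of convex bodies $Q_j$. Averaging (6) over the pairs $(x-z,y-z)$ shows that it still holds on $Q_j$ when $\varphi$, $u$, $e$ are convolved with the same mollifier of small support. We choose the mollified functions so that

$$\varphi_j\to\varphi\ \text{ in }L^1_{\mathrm{loc}}\text{ and a.e.},\qquad\|e_j\|_{L^r(Q_j,m)}\le\|e\|_{L^r(m)}+1/j.$$

The convex functions $v_j$ given by Steps 1 and 2 are bounded in $L^1_{\mathrm{loc}}$. A subsequence thus converges locally uniformly to a convex function $v$. Inequality (7) follows from Fatou's lemma if $r<\infty$, and from the a.e. convergence if $r=\infty$. □

**Remark 3.4.** One cannot in general take $v=u+\text{constant}$. If $u=\frac12|x|^2$ and $\varphi=u+\varepsilon\chi$, with $0\ne\chi\in C_c^\infty(\Omega)$, then (6) holds with $e=\frac12\varepsilon^2|\nabla\chi|^2$, while the oscillation of $\varphi-u$ is of order $\varepsilon$.

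**Remark 3.5.** We do not know whether the linear growth of $\kappa_r$ in $r$ is optimal. The value of $\kappa_\infty$ is optimal up to the term $\log2$ (Proposition 6.3).

## 4. Measures with equal marginals

We return to a bounded $\Omega$ with Lebesgue measure. For a finite signed measure $\sigma$ on $\overline\Omega$, let $\|\sigma\|_1$ be its total variation. For $1<r'\le\infty$, let $\|\sigma\|_{r'}$ be the $L^{r'}$ norm of its density, or $+\infty$ if it has none.

**Theorem 4.1.** *Let $r,r'\in[1,\infty]$ be conjugate exponents. Assume that $\|\sigma\|_{r'}<\infty$ and that $\int v\,\mathrm d\sigma\le0$ for all convex $v\in C^1(\overline\Omega)$. Then there is a nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$, whose two marginals are the same measure $\rho$, such that $\|\rho\|_{r'}\le\kappa_r\|\sigma\|_{r'}$ and*

$$\int\varphi\,\mathrm d\sigma=\int\nabla\varphi(x)\cdot(y-x)\,\mathrm d\gamma(x,y),\quad\forall\varphi\in C^1(\overline\Omega). \tag{18}$$

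*Moreover, let $u$ be convex, with $u\in L^r(\Omega)$ if $r<\infty$ and $u\in C^0(\overline\Omega)$ if $r=\infty$. If $\int u\,\mathrm d\sigma=0$, then $u$ is affine on $[x,y]$ for $\gamma$-a.e. $(x,y)$.*

The sign condition on $\sigma$ means that $\sigma_-$ is a balayage of $\sigma_+$ in the sense of [6]. It is also necessary for (18), because $\nabla v(x)\cdot(y-x)\le v(y)-v(x)$ for convex $v$.

**Proof.** We may assume $0\in\Omega$. Given a convex $v\in L^r(\Omega)$, let $v_n$ be a sufficiently fine mollification of $x\mapsto v((1-\frac1n)x)$. These functions are convex and smooth near $\overline\Omega$. They converge to $v$ pointwise in $\Omega$, in $L^r$ if $r<\infty$, and uniformly if $v\in C^0(\overline\Omega)$. For all $r\le\infty$ and $\varphi\in C^0(\overline\Omega)$, they satisfy

$$\limsup_n\|\varphi-v_n\|_r\le\|\varphi-v\|_r. \tag{19}$$

Let $\Lambda=\kappa_r\|\sigma\|_{r'}$. Let $\Gamma$ be the set of nonnegative measures on $\overline\Omega\times\overline\Omega$ whose first marginal $\rho$ satisfies $\|\rho\|_{r'}\le\Lambda$. This set is convex and weak$*$ compact. For $\varphi\in C^1(\overline\Omega)$ and $w\in C^0(\overline\Omega)$, define

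$$F(\gamma;\varphi,w):=\int\big[\nabla\varphi(x)\cdot(y-x)+w(x)-w(y)\big]\mathrm d\gamma-\int\varphi\,\mathrm d\sigma.$$

Fix $(\varphi,w)$, and let $e(x)$ be the maximum of the bracket over $y\in\overline\Omega$. The function $e$ is continuous and nonnegative. Using a Borel selection of maximizers, we see that

$$\max_{\gamma\in\Gamma}F(\gamma;\varphi,w)=\Lambda\|e\|_r-\int\varphi\,\mathrm d\sigma. \tag{20}$$

Let $\check w$ be the convex envelope of $w$. For each $x$, the affine function $y\mapsto w(x)-e(x)+\nabla\varphi(x)\cdot(y-x)$ lies below $w$, hence below $\check w$. Since $\check w(x)\le w(x)$, condition (6) holds with $\check w$ in place of $u$. Let $v$ be given by Theorem 3.1. By (19),

$$\int\varphi\,\mathrm d\sigma\le\limsup_n\int(\varphi-v_n)\,\mathrm d\sigma\le\|\sigma\|_{r'}\,\kappa_r\|e\|_r.$$

Thus (20) is nonnegative for all $(\varphi,w)$. By the minimax theorem, some $\gamma\in\Gamma$ satisfies $F(\gamma;\varphi,w)\ge0$ for all $(\varphi,w)$, and by linearity equality holds. Taking $\varphi=0$ shows that the marginals of $\gamma$ agree, and taking $w=0$ gives (18).

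Finally, let $u$ be as in the statement, and let $u_n$ be its approximations. By convexity and (18),

$$\begin{aligned}
\int\Big[u_n(x)+u_n(y)-2u_n\big(\tfrac{x+y}2\big)\Big]\mathrm d\gamma
&\le\int\big[u_n(y)-u_n(x)-\nabla u_n(x)\cdot(y-x)\big]\mathrm d\gamma\\
&=-\int u_n\,\mathrm d\sigma\longrightarrow0.
\end{aligned}$$

The first integrand is nonnegative, and $\gamma$ is carried by $\Omega\times\Omega$ when $r<\infty$. Fatou's lemma gives $u(x)+u(y)=2u(\frac{x+y}2)$ for $\gamma$-a.e. $(x,y)$, so $u$ is affine on $[x,y]$. □

**Proof of Theorem 2.1.** If $\lambda=0$, take $\tau=\mathrm{id}$. Otherwise, apply Theorem 4.1 to $\sigma=f\,\mathrm dx$ with $r=1$. The common marginal of $\gamma$ has a density $\rho\le\lambda$. Hence

$$\pi:=\frac1\lambda\Big(\gamma+(\mathrm{id},\mathrm{id})\sharp\big((\lambda-\rho)\,\mathrm dx\big)\Big)$$

is bistochastic. Write $\mathrm d\pi=\mathrm d\mu_x(y)\,\mathrm dx$ and set $\tau(x)=\int y\,\mathrm d\mu_x(y)$. The diagonal does not contribute to (18), so (5) holds for $\varphi\in C^1(\overline\Omega)$, and by density for $\varphi\in W^{1,1}(\Omega)$.

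On a compact set, every transport plan with atomless first marginal is a weak limit of plans induced by maps and having the same marginals [18, Theorem 1.32]. So there are $s_n\in S$ with $(\mathrm{id},s_n)\sharp\mathrm dx\to\pi$. Testing with $\zeta(x)\cdot y$, for continuous $\zeta$, shows that $s_n\to\tau$ weakly in $L^2$. Thus $\tau\in\overline{\mathrm{co}}\,S$.

Let $u\in L^1(\Omega)$ be convex with $\int_\Omega fu=0$. By Theorem 4.1, for a.e. $x$ the measure $\mu_x$ is carried by the convex set

$$\{y\in\Omega:\ u(y)=u(x)+\nabla u(x)\cdot(y-x)\}.$$

This set therefore contains the segment $[x,\tau(x)]$.

The assertion on $p$ follows by comparing (4) and (5). □

**Remark 4.2.** Suppose that $p\in K^-$ satisfies (4) with only $f\in L^2(\Omega)$. The same argument, with $r=2$ and without the diagonal term, gives

$$p-\rho\,(\tau-\mathrm{id})\in\ker\operatorname{div},\qquad\|\rho\|_2\le2C\|f\|_2.$$

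Here $\tau$ lies in the closed convex hull, in $L^2(\rho\,\mathrm dx)$, of the maps preserving $\rho\,\mathrm dx$. Fields of this weighted form appear as examples in [5, Remark 2.6 and Section 6]. Up to $\ker\operatorname{div}$, they thus account for every element of $K^-$ with square integrable divergence and no flux.

## 5. Euler-Lagrange equations

For Lipschitz integrands which do not depend on the gradient, a bistochastic multiplier always exists, and its size is known in advance.

**Proposition 5.1.** *Let $J(u)=\int_\Omega g(x,u(x))\,\mathrm dx$, where $g$ is measurable in $x$ and $C^1$ in $u$, with $g(\cdot,0)\in L^1(\Omega)$ and $|\partial_ug|\le M$.*

1. *If $\underline u$ minimizes $J$ among integrable convex functions, then there is $\tau\in\overline{\mathrm{co}}\,S$ such that $\underline u$ is affine on $[x,\tau(x)]$ for a.e. $x$, and*
$$\int_\Omega\partial_ug(x,\underline u)\,\varphi\,\mathrm dx+CM\langle\tau-\mathrm{id},\nabla\varphi\rangle=0,\quad\forall\varphi\in W^{1,1}(\Omega).$$
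2. *For every $\lambda\ge CM$, the penalization of the constraint by $\lambda D$ is exact:*
$$\inf_{u\in L^1(\Omega)\text{ convex}}J(u)=\inf_{\varphi\in W^{1,1}(\Omega)}\big[J(\varphi)+\lambda D(\nabla\varphi)\big].$$

**Proof.** 1. Put $f=-\partial_ug(x,\underline u)$. The variations $\underline u+tv$, with $v$ convex and $t>0$, give $\int_\Omega fv\le0$. The variations $(1\pm t)\underline u$ give $\int_\Omega f\underline u=0$. Theorem 2.1 applies.

2. The functional $J$ is $M$-Lipschitz on $L^1$, so Corollary 2.2 gives the inequality $\le$. For the converse, every integrable convex function is an $L^1$ limit of convex functions $u_n\in C^1(\overline\Omega)$, and $D(\nabla u_n)=0$. □

For problem (1), the multiplier may have a flux through the boundary, and we distinguish two cases.

**Proposition 5.2.** *Let $q_0\in L^2(\Omega)^N$, let $\underline u$ solve (1), and put $\underline p=q_0-\nabla\underline u$.*

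1. *If $\underline p$ has bounded divergence and no flux, then*
$$q_0=\nabla\underline u+C\|\operatorname{div}\underline p\|_\infty(\tau-\mathrm{id})+w,$$
*where $w\in\ker\operatorname{div}$, $\tau\in\overline{\mathrm{co}}\,S$, and $\underline u$ is affine on $[x,\tau(x)]$ for a.e. $x$.*
2. *If $q_0$ and $\underline u$ are Lipschitz on $\Omega$, then there is a finite measure $\gamma\ge0$ on $\overline\Omega\times\overline\Omega$ with equal marginals, such that $\underline u$ is affine on $[x,y]$ for $\gamma$-a.e. $(x,y)$ and*
$$\langle\underline p,\nabla\varphi\rangle=\int\nabla\varphi(x)\cdot(y-x)\,\mathrm d\gamma,\quad\forall\varphi\in C^1(\overline\Omega).$$

**Proof.** Since $\nabla\underline u$ is the projection of $q_0$ on the cone $K$, we have $\underline p\in K^-$ and $\langle\underline p,\nabla\underline u\rangle=0$. The first assertion follows from Theorem 2.1.

In the second case, $\underline u$ extends to a Lipschitz convex function on $\mathbb R^N$. Hence $\underline p\,\mathbf 1_\Omega$ has bounded variation, and $\sigma=-\operatorname{div}(\underline p\,\mathbf 1_\Omega)$ is a finite measure on $\overline\Omega$. Mollifying the extension shows that $\int\underline u\,\mathrm d\sigma=\langle\underline p,\nabla\underline u\rangle=0$. We conclude by Theorem 4.1 with $r=\infty$. □

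We obtain no continuity for $w$, so the first assertion does not by itself give access to the regularity results of [5, Section 6].

## 6. Counter-examples

We use the following fact [5, Proposition 2.3]. If $\tau\in\overline{\mathrm{co}}\,S$, and $u\in H^1(\Omega)$ is convex with $\langle\tau-\mathrm{id},\nabla u\rangle=0$, then $u$ is affine on $[x,\tau(x)]$ for a.e. $x$.

By Theorem 2.1, every compactly supported Lipschitz element of $K^-$ satisfies (2). This regularity is optimal in both the Sobolev and the Hölder scales.

**Proposition 6.1.** *For every $\Omega$, there is a compactly supported $p\in K^-$ which belongs to $W^{1,r}$ for all $r<\infty$, hence to $C^{0,\alpha}$ for all $\alpha<1$, and does not satisfy (2).*

**Proof.** Assume $0\in\Omega$ and write $x=(x_1,x')$. Fix a nonzero $g\ge0$ in $C_c^\infty(1,2)$, and set

$$h(x):=\eta(x')\sum_{n\ge n_0}n4^{-n}g(2^nx_1),\qquad p:=\nabla h.$$

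Here $\eta\ge0$ is smooth with integral $1$, and is omitted if $N=1$. We choose $\eta$ and $n_0$ so that $h$ has compact support in $\Omega$.

On the slab $\Sigma_n=\{x\in\Omega:2^{-n}\le x_1\le2^{1-n}\}$ we have $p=O(n2^{-n})$ and $\nabla p=O(n)$, which gives the stated regularity. For convex $u$ we have $\langle p,\nabla u\rangle=-\int h\,\mathrm d(\Delta u)\le0$, so $p\in K^-$.

Suppose that $p-\lambda(\tau-\mathrm{id})\in\ker\operatorname{div}$. Then $\lambda>0$, because $\langle p,\nabla h\rangle>0$. Each function $u=(x_1-2^{-n})_+$ satisfies $\langle p,\nabla u\rangle=0$, and is therefore affine on almost every segment $[x,\tau(x)]$. It follows that $|\tau_1(x)-x_1|\le2^{-n}$ for a.e. $x\in\Sigma_n$. Testing with $\varphi=g(2^nx_1)$ gives

$$n2^{-n}\int(g')^2=\langle p,\nabla\varphi\rangle=\lambda\langle\tau-\mathrm{id},\nabla\varphi\rangle\le\lambda\|g'\|_\infty|\Sigma_n|=O(2^{-n}).$$

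This is false for large $n$. □

Smoothness cannot replace the condition on the flux.

**Proposition 6.2.** *On $\Omega=(0,1)^2$, there is $p\in K^-\cap C^\infty(\overline\Omega)^2$, with $\operatorname{div}p=0$ in $\Omega$, which does not satisfy (2).*

**Proof.** Take a nonzero $g\ge0$ in $C_c^\infty(0,1)$, and let $p=(g'(x_1),(1-x_2)g''(x_1))$. Then $\operatorname{div}p=0$, and

$$\langle p,\nabla\varphi\rangle=-\int_0^1g''(x_1)\,\varphi(x_1,0)\,\mathrm dx_1.$$

This is nonpositive for convex $\varphi$, so $p\in K^-$.

Suppose that $p-\lambda(\tau-\mathrm{id})\in\ker\operatorname{div}$. Again $\lambda>0$, and the choice $u=x_2^2$ shows that $\tau_2(x)=x_2$ a.e. For $\varphi_\varepsilon=g''(x_1)(1-x_2/\varepsilon)_+$, we then have

$$-\int_0^1(g'')^2=\lambda\int_\Omega(\tau_1-x_1)\,\partial_1\varphi_\varepsilon\,\mathrm dx=O(\varepsilon),$$

a contradiction. □

Finally, the dimension does enter at the endpoint $r=\infty$.

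**Proposition 6.3.** *If $\overline\Omega$ is a simplex, then $\kappa_\infty$ cannot be replaced by a constant smaller than $\frac12\log(N+1)$, either in Theorem 3.1 or in Theorem 4.1.*

**Proof.** Let $a_0,\dots,a_N$ be the vertices, $b$ the center and $x_0,\dots,x_N$ the barycentric coordinates. The measure

$$\sigma=\delta_b-\frac1{N+1}\sum_i\delta_{a_i}$$

is nonpositive on convex functions, and $\|\sigma\|_1=2$. For an integer $k\ge2$, let $\varphi=-\frac1k\log\sum_ix_i^k$. Then

$$\nabla\varphi(x)\cdot(y-x)=1-\frac{\sum_ix_i^{k-1}y_i}{\sum_ix_i^k}\le1,\qquad\int\varphi\,\mathrm d\sigma=\Big(1-\frac1k\Big)\log(N+1).$$

Letting $k\to\infty$, we see that every $\gamma\ge0$ satisfying (18) has mass at least $\frac12\log(N+1)\,\|\sigma\|_1$. This proves the claim for Theorem 4.1. That theorem was deduced from Theorem 3.1 with the same constant, so the claim holds for Theorem 3.1 as well. □
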